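# Complexity of exact tolerances for $k$-sum and ordered weighted objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a combinatorial optimization problem with nonnegative costs, in which a solution is charged a positively weighted sum of its $k$ largest costs. The number $k$ and the weights may be part of the input. The exact tolerances of an element describe how far its cost can move before a given optimal solution stops being optimal. We prove that, provided one inclusion-minimal feasible solution can be found in polynomial time, exact tolerances can be computed in polynomial time if and only if the problem itself can be solved in polynomial time. This equivalence was known for the min-max and min-sum objectives, which are the two ends of the family. We also show that, unless integers can be factored in polynomial time, it fails if minimality is dropped or if the first weight is allowed to be zero.

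## 1. Introduction

In the tolerance approach to sensitivity analysis, one is given an optimal solution and asks over what range of a single cost it stays optimal. Since the optimum is supplied, this question might seem easier than optimization. For two classical objectives it is known not to be.

The min-sum objective was treated in the 1990s by Van Hoesel and Wagelmans [13] and by Ramaswamy and Chakravarti [10]. The closest predecessor of the present paper is Ramaswamy, Chakravarti and Ghosh [11]. They prove that a min-max problem is polynomially solvable exactly when its tolerances are, assuming chiefly that feasibility is easy to test and that some feasible solution is easy to find. Chakravarti and Wagelmans [2] compute stability radii for both objectives from an optimization algorithm.

Later work includes faster methods for bottleneck tolerances (Turkensteen and Jäger [12], Kaymakov and Malyshev [9], Jäger and Turkensteen [8]) and algorithms for tolerances of sets of elements (Jäger and Panasenko [7]). Chistyakov and Pardalos [3] give tolerance formulas for objectives generated by an associative operation, but do not study complexity.

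Between min-max and min-sum lie the $k$-sum objectives of Gupta and Punnen [6], and more generally objectives that weight costs by their rank (see Fernández, Puerto and Rodríguez-Chía [5]). To our knowledge, the equivalence has not been established for these. We prove it for the following class.

**Definition 1.** An instance of a *combinatorial optimization problem (COP) with ordered objective* consists of a ground set $G$ of $n$ elements, a nonempty family $F$ of nonempty subsets of $G$ called *solutions*, positive weights $w_1,\dots,w_k$ with $1\le k\le n$, and costs $c_e\ge0$. The cost of a set $f\subseteq G$ is
$$c(f)=\sum_{i=1}^k w_i\,c^{(i)}(f),$$
where $c^{(i)}(f)$ is the $i$th largest cost in $f$, and is $0$ if $i>|f|$. A solution of least cost is sought.

The case $k=1$ is min-max. Unit weights give the $k$-sum objective, which is min-sum for $k=n$. Every nonzero nonnegative combination of $k$-sums is included, and the weights need not be monotone. We scale the weights to be integers and put
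$$W=w_1+\dots+w_k,\qquad B=W+1.$$
A solution is *minimal* if it contains no other solution. We use two assumptions on a COP $P$.

1. The data are rational, $G$ and the weights are listed in the input, and replacing the costs of an instance by any nonnegative costs gives another instance.
2. A minimal solution of each instance can be found in polynomial time.

Assumption 1 holds throughout. Assumption 2 is used only where stated. For tours, paths, spanning trees and perfect matchings, every solution is minimal.

**Definition 2.** Let $f^o$ be optimal and let $e\in G$. With all other costs fixed, the *exact upper tolerance* $\beta_e$ is the supremum of the $\delta\geq 0$ such that $f^o$ is optimal whenever the cost of $e$ lies in $[c_e,c_e+\delta]$. The *exact lower tolerance* $\alpha_e$ is the largest $\delta\le c_e$ such that $f^o$ is optimal whenever that cost lies in $[c_e-\delta,c_e]$.

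**Definition 3.** Sensitivity analysis is the following problem.

> **Problem SA($P$)**
> **Input:** an instance of $P$ and an optimal solution $f^o$.
> **Output:** $\alpha_e$ and $\beta_e$ for all $e\in G$.

A *call* is the computation of one tolerance. Our reductions change only costs, never $F$, $k$ or the weights, and every call is made with a solution that is optimal.

The restriction to nonnegative costs is harmless when every solution has at least $k$ elements, and in particular for min-max. In that case adding a constant to all costs preserves the ranking of solutions. Moreover, if all costs lie in $[-\gamma,\gamma]$, the ranking stops changing once a single cost falls below $-2W\gamma$. There the objective values are linear in that cost, with integer slopes and intercepts in $[-W\gamma,W\gamma]$. So after a shift by $2W\gamma+1$, a lower tolerance that reaches cost zero stands for an infinite one.

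Our main result, Corollary 3.1, is that **under Assumptions 1 and 2, $P$ is polynomially solvable if and only if SA($P$) is.** The number of calls is polynomial in $n$, uniformly in $k$ and the weights. For bounded $k$, an arbitrary starting solution and a feasibility test can replace Assumption 2. For $k=1$ the test is unnecessary too, and $2n$ calls suffice in place of the $O(n^2)$ used in [11].

We borrow the outer scheme of [11, 13]: make a known solution optimal, restore the true costs one at a time, and use tolerances to identify each new optimum. A minimal starting solution is also used in [13]. The new difficulty is the identification. The new optimum may have $k$ expensive elements that conceal the rest of it. If we raise the cost of a concealed element, the known solution may cease to be optimal, and then no call can be made. We resolve this by a recursion that first finds a more suitable known solution. The central step is to prove that this recursion has at most $n$ nodes.

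Section 2 describes what tolerances reveal for specially chosen costs. Section 3 proves the equivalence and shows the need for its hypotheses. Section 4 concludes. The following instance serves as a running example.

**Example 1.** Let $G=\{b,p,q,r,u,x\}$, with costs $4,1,2,3,3,9$ in this order. Let $k=3$ with unit weights, and let $F$ consist of
$$f_1=\{p,q,x\},\qquad f_2=\{q,r,x\},\qquad f_3=\{b,p,r,u\}.$$
These cost $12$, $14$ and $10$. The element $p$ does not contribute to the cost of the optimum $f_3$, and $\beta_p=6$.

## 2. Characterizations of $\alpha_e$ and $\beta_e$ for ordered objectives

We write $U-x$ and $U+x$ for the removal and addition of one element. For $U\subseteq G$ let $F[U]=\{f\in F:f\subseteq U\}$. We say that

- $U$ is *viable* if $F[U]\neq\emptyset$;
- a set $T$ is *forced in $U$* if every member of $F[U]$ contains $T$;
- a set $Y$ is *heavy in $U$* if every member of $F[U]$ has at least $k$ elements in $Y$.

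The last two properties hold vacuously if $U$ is not viable, and they persist when $U$ shrinks. When the cost of one element is set to $t$, we write $c_t(f)$ for the resulting cost of $f$. The other costs cut $[0,\infty)$ into at most $n$ closed intervals, called *cells*.

**Proposition 1 (Dependence on one cost).** *Let the cost $t$ of an element $e$ vary.*

1. *Each $c_t(f)$ is continuous and nondecreasing. On each cell it is linear, with slope in $\{0,w_1,\dots,w_k\}$.*
2. *If the other costs are at most $\gamma$, the optimal solutions are the same for all $t>W\gamma$.*
3. *If $e\in U$ and $f$ is optimal in $F[U]$, either tolerance of $e$ relative to $F[U]$ can be obtained from one call for $F$.*

PROOF. Part 1 holds because the order of the elements is fixed within a cell.

For $t>W\gamma$, a solution containing $e$ costs $w_1t$ plus a nonnegative constant. Any other solution has constant cost at most $W\gamma$. This gives part 2.

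For part 3, let $\gamma$ be the largest cost in $U$ and put $t^*=W\gamma+1$. Give the elements outside $U$ the cost $Wt^*+1$. For $t\le t^*$, every member of $F[U]$ is cheaper than every other solution. So the tolerances for $F$ and $F[U]$ agree unless $c_e+\beta_e\ge t^*$. In that case the upper tolerance for $F[U]$ is infinite, by part 2. ∎

From now on we make calls relative to any $F[U]$ in which we know an optimum.

**Proposition 2 (Upper tolerances).** *Let $f\in F[U]$, $x\in f$ and $L\subseteq U\setminus f$. Let $T\subseteq f-x$ be forced in $U\setminus L$. Suppose that, for some $\mu\ge0$, the costs are at most $\mu$ on $T$, at least $W\mu$ on $L$, and zero on the rest of $U$. Then $f$ is optimal in $F[U]$, and one call determines*
$$v=\min\{c(g):g\in F[U-x]\}.$$
*Namely, $v=\infty$ if $\beta_x=\infty$, and otherwise $v$ is the cost of $f$ when $x$ costs $\beta_x$.*

PROOF. We have $c(f)\le W\mu$. A member of $F[U]$ that meets $L$ costs at least $W\mu$. One that misses $L$ contains $T$ and ties with $f$. So $f$ is optimal.

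Now let $x$ cost $t$, and let $h\in F[U]$ contain $x$. We claim that $c_t(h)\ge c_t(f)$. If $h$ misses $L$, equality holds. Otherwise take $\ell\in h\cap L$. For $k=1$ we have $c_t(h)\ge w_1\max(t,\mu)\ge c_t(f)$. For $k\ge2$, since $w_1,w_2\ge1$,
$$c_t(h)\ge w_1\max(t,c_\ell)+\min(t,c_\ell)\ge w_1t+c_\ell\ge w_1t+W\mu\ge c_t(f).$$
Hence $f$ is optimal exactly when $c_t(f)\le v$. Since $c_t(f)$ is continuous, nondecreasing and unbounded, the formula for $v$ follows. ∎

The case $T=\emptyset$, $\mu=0$, with unit costs on $L$, gives a test that we use repeatedly.

> **Basic test.** Given $f\in F[U]$, $x\in f$ and $L\subseteq U\setminus f$, one call decides whether $U-x$ is viable ($v<\infty$) and whether $L$ is heavy in $U-x$ ($v\ge W$).

In particular, $|T|$ calls decide whether a set $T\subseteq f$ is forced in $U$.

**Example 2 (running example).** Take $U=G$, $f=f_2$, $T=\{q\}$ and $L=\{p,b\}$. Give $q,p,b$ the costs $1,4,16$, and give the other elements cost zero. Then $\beta_x=19$, so $v=20$. In base $4$ this is $110$, which shows that the best solution avoiding $x$ contains $b$ and $p$ but not $q$. The call could not have been made with $f_1$, which is not optimal for these costs.

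**Proposition 3 (Lower tolerances).** *Let $f\in F[U]$, let $Y\subseteq U$ be heavy in $U$, and let $e\in Y$. At most one call decides whether $Y-e$ is heavy in $U$.*

PROOF. If $f$ has fewer than $k$ elements in $Y-e$, the answer is no. Otherwise put cost $1$ on $Y$ and $0$ elsewhere. Every member of $F[U]$ costs $W$, so $f$ is optimal.

Lower the cost of $e$ to $t<1$. A solution with at least $k$ elements in $Y-e$, such as $f$, still costs $W$. Any other member of $F[U]$ contains $e$ and exactly $k-1$ elements of $Y-e$, and costs $W-w_k(1-t)$. Thus $\alpha_e=1$ if $Y-e$ is heavy, and $\alpha_e=0$ if it is not. ∎

## 3. Complexity of SA for ordered problems

We begin with the easier direction, which uses the line-intersection method of Eisner and Severance [4] inside one cell.

**Theorem 1.** *Each exact tolerance can be computed in polynomial time from the optimal solutions of $O(n)$ instances of $P$.*

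PROOF. To find $\beta_e$, let $t_0<\dots<t_r$ consist of $c_e$, the costs larger than $c_e$, and $W\max_i c_i+1$. Solve $P$ with each of these as the cost of $e$. Between consecutive points all objective values are linear. So if $f^o$ is optimal at every $t_j$, then $\beta_e=\infty$ by Proposition 1.

Otherwise let $t_j$ be the first point at which $f^o$ is not optimal, and set $t=t_j$. While the optimum $g$ at $t$ is cheaper than $f^o$, move $t$ to the point of $[t_{j-1},t)$ where $g$ and $f^o$ tie. The slopes of successive solutions $g$ strictly increase, so there are at most $k+1$ moves. At the end $f^o$ is optimal on $[c_e,t]$, and the last $g$ beats it just above $t$. Hence $\beta_e=t-c_e$.

The computation of $\alpha_e$ is symmetric, with $0$ as the last point. ∎

For the converse we first settle $k=1$ and show how to obtain a minimal solution when $k$ is bounded.

**Theorem 2.** *Suppose that some solution, not necessarily minimal, is given.*

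1. *If $k=1$, an optimal solution can be found with at most $2n$ calls.*
2. *For any $k$, a minimal solution can be found with at most $2n$ calls and $O(n^k)$ tests of membership in $F$.*

PROOF. For part 2, first test all sets of fewer than $k$ elements. If any is a solution, a smallest such solution is minimal. So in both parts we may assume that $G$ is heavy. Throughout this proof, heavy means heavy in $G$.

Start with $Y=G$. Remove elements in order of nondecreasing cost, stopping just before the first $e$ for which $Y-e$ is not heavy. Such an $e$ exists because $\emptyset$ is not heavy. Next go through the removed elements $y$, and put $y$ back whenever $Y+y-e$ is not heavy. The set $Y$ is always heavy, so Proposition 3 performs each of these at most $2n$ tests.

At the end, $N=Y-e$ is an inclusion-maximal set that is not heavy. Let $g$ be any solution with $|g\cap N|<k$. By maximality $g\supseteq G\setminus N$. Since $N+e$ is heavy, $|g\cap N|=k-1$. Both conclusions also apply to any solution contained in $g$, so $g$ is minimal. Trying all $(k-1)$-subsets of $N$ proves part 2.

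If $k=1$, then $g=G\setminus N$, and $e$ is a most expensive element of $g$. After the first pass $Y$ was heavy and contained only elements of cost at least $c_e$. Every solution therefore has such an element, and $g$ is optimal. ∎

Now let $k\ge2$. Our next aim is to find a solution inside a prescribed set. It is convenient to ask for a little more.

Call $h\in F[U]$ *$R$-minimal in $U$* if $h$ is a minimal solution and $h\cap R$ is forced in $U\setminus(R\setminus h)$. The second condition says that no member of $F[U]$ meets $R$ in a proper subset of $h\cap R$. In particular, if some member of $F[U]$ avoids $R$, then $h$ does.

If we can test the viability of subsets of a viable set $U$, then *greedy deletion* finds such an $h$ with at most $n$ tests. It scans $U$, taking the elements of $R$ first, and discards each element whose removal leaves a viable set.

Call $U$ *rigid* if it is itself a minimal solution, or if we know both a member of $F[U]$ and a set of $k$ elements forced in $U$.

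**Lemma 1.** *If $U$ is rigid, then for any $R\subseteq U$ a solution that is $R$-minimal in $U$ can be found with at most $n$ calls.*

PROOF. If $U$ is a minimal solution, return it. Otherwise let $T$ be the forced set of size $k$, and fix $e\in T$. A set $S\subseteq U$ that does not contain $T$ is not viable. If $S\supseteq T$, then $Y=T\cup(U\setminus S)$ is heavy in $U$, and $S$ is viable exactly when $Y-e$ is not heavy in $U$. Proposition 3 decides this, so greedy deletion applies. ∎

**Lemma 2.** *Let $x\in U$ with $U-x$ viable. Let $D$ be forced in $U-x$, with $|D|<k$ and $U\setminus D$ rigid. Then a minimal solution in $F[U-x]$ can be found with $O(n^2)$ calls.*

PROOF. If $D=\emptyset$, use Lemma 1 with $R=\{x\}$. Otherwise, by greedy deletion, it suffices to test the viability of any $S\subseteq U-x$ with $O(n)$ calls. We may assume $D\subseteq S$.

Put $R=(U-x)\setminus S$. By Lemma 1, find $h$ that is $R$-minimal in $U\setminus D$. Since $h$ misses $D$, it contains $x$. Apply Proposition 2 to $h$, with cost $1$ on $T=h\cap R$ and cost $W$ on $L=D\cup(R\setminus h)$.

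Every $g\in F[U-x]$ contains $D$, so it costs at least $W(w_1+\dots+w_{|D|})$. Since $w_{|D|+1}>0$, equality holds exactly when $g$ avoids $R$. Thus $v$ tells us whether $S$ is viable. ∎

**Lemma 3.** *Let $f\in F[U]$ be minimal, and let $T\subseteq f$ with $|T|\ge k$. With $O(n^2)$ calls we can either establish that $T$ is forced in $U$, or find a minimal solution in $F[U]$ that does not contain $T$.*

PROOF. By minimality, $T$ is forced in $V=f$. Add the elements of $U\setminus f$ to $V$ one at a time, each time using the basic test to check whether $T$ is still forced. If it always is, we are done.

Otherwise stop at the first failure. Let $b$ be the element just added, and choose $x\in T$ with $V-x$ viable. Since $T$ is forced in $V-b$, the set $V-b$ is rigid and $\{b\}$ is forced in $V-x$. As $k\ge2$, Lemma 2 applies with $D=\{b\}$. ∎

**Lemma 4.** *Let $f\in F[U]$ and $x\in f$. Suppose that $A\subseteq U\setminus f$ is not heavy in $U-x$. With at most $n$ calls we can find $V$, with $U\setminus A\subseteq V\subseteq U$, such that $V-x$ is viable, $|A\cap V|<k$, and $A\cap V$ is forced in $V-x$.*

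PROOF. Start with $V=U$. For each $y\in A$ in turn, delete $y$ from $V$ if $A\cap(V-y)$ is not heavy in $V-y-x$. The basic test decides this, because $f\subseteq V-y$.

At the end some $g\in F[V-x]$ has $|g\cap A|<k$. Every such $g$ contains $A\cap V$, since an element of $(A\cap V)\setminus g$ would have been deleted. Hence $|A\cap V|<k$. It follows that every member of $F[V-x]$ has fewer than $k$ elements in $A$, and so contains $A\cap V$. ∎

We can now describe the recursion. A *gauge* for $U$ is a set $Y\subseteq U$ that either equals $U$ or is heavy in $U$. If $Y$ is a gauge for $U$, then $Y\cap V$ is a gauge for every $V\subseteq U$. The size of the gauge will bound the number of recursive invocations.

Algorithm TRIM removes elements of $R$ one at a time. Algorithm AVOID supplies a new solution for each removal, and may invoke TRIM to do so.

**Algorithm TRIM**$(U,f,Y,R)$
**Input:** a minimal $f\in F[U]$, a gauge $Y$ for $U$, and a set $R$.
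**Output:** a solution that is $R$-minimal in $U$.

```
repeat
    U ← U \ (R \ f);  Y ← Y ∩ U;
    if f ∩ R is forced in U then return f;
    choose x ∈ f ∩ R with U − x viable;
    (f, Y) ← AVOID(U, f, Y, x);  U ← U − x;
```

**Algorithm AVOID**$(U,f,Y,x)$
**Input:** a minimal $f\in F[U]$, a gauge $Y$ for $U$, and $x\in f$ with $U-x$ viable.
**Output:** a minimal solution in $F[U-x]$, and a gauge for $U-x$ contained in $Y$.

```
a1: if Y ≠ U then
        while Lemma 3, for U \ (Y \ f) and T = f ∩ Y, gives a new solution
            replace f by that solution;
    if x ∉ f then return (f, Y − x);

a2: if Y \ f is not heavy in U − x then
        obtain V from Lemma 4 with A = Y \ f;
        obtain g from Lemma 2 for V, x and D = A ∩ V;
        return (g, Y − x);

a3: shrink Y \ f to an inclusion-minimal set Y′ that is heavy in U − x;
    choose b ∈ Y′;
    obtain V from Lemma 4 with A = Y′ − b;
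    Z ← V − x − b;

a4: for each y ∈ Z \ f
        Z ← Z − y;
        if V − y − x is viable then V ← V − y;
    if |Z| ≥ k then
        apply Lemma 3 to V − b and T = Z;
        if it gives a new solution then replace f by it and go to a4;
        obtain g from Lemma 2 for V, x and D = {b};
        return (g, Y′);

a5: h ← TRIM(V − b, f, Y ∩ (V − b), Z);

a6: T ← h ∩ Z;  L ← (Z \ h) + b;
    assign costs 1, B, B², ... to T and then to L, and 0 to the rest of V;
    obtain v from Proposition 2 for V, h and x;
    X ← the elements of Z whose digit in the base-B expansion of v is nonzero;
    return ((V \ (Z + x)) ∪ X, Y′).
```

**Example 3 (running example).** Run AVOID$(G,f_1,G,x)$. The set $\{b,r,u\}$ is heavy in $G-x$ and becomes $Y'$. Choose its element $b$. Step a4 finds that $r$ and $u$ cannot be deleted, leaving $Z=\{p,q\}$. Step a5 returns $f_2$. Step a6 is the call of Example 2, and yields $X=\{p\}$ and the solution $f_3$.

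**Theorem 3.** *Let $k\ge2$, and let a minimal solution be given. For any $S\subseteq G$, with $O(n^5)$ calls and polynomial additional time we can find a solution contained in $S$ or establish that none exists.*

PROOF. Run TRIM$(G,f,G,G\setminus S)$, where $f$ is the given solution. A $(G\setminus S)$-minimal solution lies in $S$ exactly when $S$ is viable. It remains to verify the two algorithms and bound their work.

*Correctness of TRIM.* All deleted elements belong to $R$, and the current $f$ lies in the current $U$. So when $f$ is returned, the current $U$ is the original one with precisely $R\setminus f$ removed. The stopping condition then says that $f$ is $R$-minimal in the original $U$. Each pass but the last removes an element.

*Steps a1 and a2.* If $Y\ne U$, then $Y$ is heavy, so $|f\cap Y|\ge k$ and Lemma 3 applies. Each replacement strictly shrinks $f\cap Y$. When the loop ends, $f\cap Y$ is forced in $U\setminus(Y\setminus f)$. If $Y=U$, this last set is $f$ itself. In both cases it is rigid. In a2 it equals $V\setminus D$, and Lemma 4 supplies the other hypotheses of Lemma 2.

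*Step a3.* The basic test finds $Y'$ in one scan. Since $U-x$ is viable, $|Y'|\ge k$. Since $f$ meets $Y$ and misses $Y'$,
$$k\le|Y'|\le|Y|-1.\tag{1}$$
By Lemma 4,
$$|(Y'-b)\cap V|\le k-1.\tag{2}$$
Every member of $F[V-x]$ has at least $k$ elements in $Y'$, and so contains $b$. Writing $K=V\setminus(Z+x)$, we have established that

- $V-x$ is viable;
- $b\in K$, and $K$ is forced in $V-x$;
- $f$ is a minimal solution in $F[V-b]$.

These properties imply that every member of $F[V-b]$ contains $x$.

*Step a4.* For $y\in Z\setminus f$ we have $x\in f\subseteq V-y$, so the basic test applies. Either $y$ is deleted and $V-x$ stays viable, or $y$ is forced in $V-x$ and joins $K$. Thus the three properties persist, as does (2).

After the scan, $Z\subseteq f$. A new solution from Lemma 3 misses an element of $Z$, so the next scan shrinks $Z$. If instead $Z$ is forced in $V-b$, then $V-b$ is rigid and Lemma 2 applies.

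*Steps a5 and a6.* Now $|Z|\le k-1$. The solution $h$ contains $x$ and is $Z$-minimal in $V-b$, so $T$ is forced in $V\setminus L$. Since $B>W$, Proposition 2 applies. It gives $v=c(g)$ for a cheapest $g\in F[V-x]$.

Only the elements of $Z+b$ have positive cost, and there are at most $k$ of them. Each one that lies in $g$ therefore receives a weight between $1$ and $B-1$. These weights are the nonzero base-$B$ digits of $v$. Hence $X=g\cap Z$ and $g=K\cup X$. A solution properly contained in $g$ would contain $K$, miss an element of $X$, and be cheaper than $g$. So $g$ is minimal.

*Size of the recursion.* We claim that a run of TRIM with a gauge of size $m$ terminates, and that the number of further invocations of TRIM it generates, at all depths together, is at most $\max(0,m-k)$.

We use induction on $m$. The claim is clear if the run never reaches a5. Otherwise consider the first time it does. The current gauge $Y$ has $|Y|\le m$. By (2), the gauge passed to the inner invocation has size at most
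$$|Y|-|Y'|+k-1,$$
which is less than $m$ by (1). By induction and (1), that invocation generates at most $|Y|-|Y'|-1$ others.

After it returns, the rest of the outer run is itself a run of TRIM with gauge $Y'$. By (1) and induction, this generates at most $|Y'|-k$ invocations. The total is at most
$$1+\bigl(|Y|-|Y'|-1\bigr)+\bigl(|Y'|-k\bigr)=|Y|-k\le m-k,$$
which proves the claim.

There are thus at most $n$ invocations of TRIM, each of which runs AVOID at most $n$ times. Apart from a5, a run of AVOID uses Lemmas 2–4 $O(n)$ times and makes $O(n^3)$ calls. All costs used have polynomial length. ∎

We now restore the true costs one at a time. A small perturbation lets us read the weighted elements of each new optimum from the digits of a tolerance. Theorem 3 then supplies a solution that is at least as good.

Let $G=\{1,\dots,n\}$, scale the input costs to integers, and put
$$d_i=B^nc_i+B^{i-1}.$$
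Sorting by $d$ also sorts by $c$, and $0\le d(f)-B^nc(f)\le WB^{n-1}<B^n$ for every $f$. So a solution optimal for $d$ is optimal for the input. In the algorithm and its proof, $c$ denotes the current costs.

**Algorithm P_VIA_SA**
**Input:** the costs $d$ and a minimal solution $f$, with $k\ge2$.
**Output:** a solution optimal for $d$.

```
c_i ← d_i for i ∈ f;  c_i ← d_i + Bⁿ·W·max_j d_j for i ∉ f;
LIST ← G \ f;
for each e ∈ LIST
    s ← c_e − α_e;
    while s > d_e
        for each a ∈ {0, w_1, ..., w_k} such that N = c_s(f) − a·s is an integer
            T ← {i ≠ e : the digit of B^(i−1) in N mod Bⁿ is nonzero};
            if a > 0 then T ← T + e;
            S ← T;
            if |T| = k then add to S every element that is cheaper than
                all of T when the cost of e is just below s;
            search for a solution inside S by Theorem 3;
        f ← a solution found that is cheapest when the cost of e is just below s;
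        c_e ← s;  s ← c_e − α_e;
    c_e ← d_e;
return f.
```

Solutions are compared just below $s$ by their values at $s$, with ties resolved in favour of the larger left slope.

**Theorem 4.** *Given a minimal solution, an instance of $P$ can be solved with $O(k^2n^7)$ calls and polynomial additional time.*

PROOF. For $k=1$ use Theorem 2. For $k\ge2$ we show that P_VIA_SA keeps $f$ optimal for the current costs. Initially, by minimality, every other solution contains an element outside $f$ and is more expensive than $f$. Setting $c_e=d_e$ when $s\le d_e$ preserves optimality by the definition of $\alpha_e$.

Consider a pass of the while loop. Choose $\varepsilon>0$ so small that the order of the elements and the ranking of the solutions are constant for $t\in J=(s-\varepsilon,s)$. The solution $f$ is optimal at $s$ but not on $J$. Let $g$ be optimal on $J$. There
$$c_t(g)=at+\sum_{i\ne e}v_ic_i,$$
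where $a$ and the $v_i$ are the weights that the elements receive in $g$. An element outside the $\min(k,|g|)$ most expensive elements of $g$ receives weight zero.

By continuity, $c_s(g)=c_s(f)$. So for this value of $a$, the algorithm computes $N=\sum_{i\ne e}v_ic_i$. Each $c_i$ with $i\ne e$ is an integer congruent to $B^{i-1}$ modulo $B^n$, and $0\le v_i<B$. The digits of $N\bmod B^n$ are therefore the $v_i$. Hence $T$ consists of the $\min(k,|g|)$ most expensive elements of $g$.

It follows that $g\subseteq S$ and $c_t(S)=c_t(g)$ on $J$. Theorem 3 finds some solution $h\subseteq S$. Since costs are nonnegative, $c_t(h)\le c_t(S)$, so $h$ is optimal on $J$. The solution selected by the algorithm is thus optimal on $J$, and by continuity also at $s$.

For fixed $e$, the values of $s$ strictly decrease. Suppose that two consecutive passes have their intervals $J$ in the same cell. The solution selected in the second ties with the previous one at the new $s$ and is cheaper just below it, so it has a larger slope. By Proposition 1, there are at most $n(k+1)$ passes for each $e$. Each pass uses Theorem 3 at most $k+1$ times, which gives the stated bound.

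Finally, each positive $s$ is the intersection of two lines whose integer coefficients have polynomial length. So all numbers have polynomial length. ∎

Theorems 1, 2 and 4 together give the main result.

**Corollary 3.1.** *Let $P$ be a COP with ordered objective that satisfies Assumptions 1 and 2. Then $P$ is polynomially solvable if and only if SA($P$) is. For bounded $k$, Assumption 2 may be replaced by the assumption that some solution can be found, and membership in $F$ tested, in polynomial time. For $k=1$ the membership test is not needed.*

Theorem 3 also strengthens the converse proved in [11] on its own ground: the tolerances need not be those of the min-max objective.

**Corollary 3.2.** *Under Assumptions 1 and 2, if SA($P$) is polynomially solvable, then so is the min-max problem on the same instances, whatever the weights of $P$ are.*

PROOF. For $k=1$ this is Theorem 2. For $k\ge2$, apply Theorem 3 to the sets $\{i:c_i\le c_e\}$, $e\in G$, and take a solution inside the smallest viable one. ∎

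We finish by showing that neither minimality nor the positivity of the weights can simply be omitted.

**Theorem 5.** *In each of the following settings there is a problem $P$ with nonnegative costs for which one solution can be found, membership tested, and SA($P$) solved in polynomial time, while a polynomial algorithm for $P$ would factor integers in polynomial time.*

1. *The objective is min-sum, and the available solution is not minimal.*
2. *Every solution is minimal, and the weights are $(0,1,\dots,1)$ with $k=n$.*

PROOF. An instance is specified by an integer $M\ge2$ and the costs. Encode the sorted prime factorization of $M$ canonically as a string $\sigma\in\{0,1\}^m$, where $m$ is a fixed polynomial in the bit length of $M$. Whether a given string equals $\sigma$ can be decided in polynomial time, since primality can [1]. For $j=1,2,3$ put
$$E_j=\{j\}\times\{1,\dots,m\}\times\{0,1\},\qquad X_j=\{(j,i,\sigma_i):1\le i\le m\},$$
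and let $f=E_1\cup E_2\cup E_3$.

In setting 1 take $G=f$ and $F=\{f,X_1,X_2,X_3\}$. Then some $X_j$ costs at most $c(f)/3$.

In setting 2 take $G=f+b$ for a new element $b$, and $F=\{f,X_1+b,X_2+b,X_3+b\}$. The cost of $X_j+b$ is at most the sum of the costs in $X_j$. If a most expensive element of $f$ lies in $E_1$, say, then $c(X_2+b)+c(X_3+b)\le c(f)$.

In both settings, therefore, $f$ is optimal exactly when $c(f)=0$. Its tolerances can be computed from this condition without knowing $\sigma$. Any other optimal solution supplied to SA reveals $\sigma$, and its tolerances are found by comparing four explicit piecewise linear functions. So SA($P$) is polynomially solvable. With unit costs $f$ is not optimal, and every optimum reveals the factorization of $M$. ∎

## 4. Conclusion

For nonnegative costs and a minimal starting solution, computing exact tolerances is polynomially equivalent to optimization for every objective that puts positive weights on the $k$ largest costs. The proof is constructive and changes only the costs of the instance. For example, every tour of a complete graph is minimal, and a search inside a prescribed edge set decides Hamiltonicity. So unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule for choosing $k$ and positive weights from the number of cities makes sensitivity analysis of the traveling salesperson problem polynomially solvable.

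We have not tried to optimize the exponent in Theorem 4. We have also not treated zero weights lying between positive ones, or negative costs when some solutions have fewer than $k$ elements.

## References

[1] M. Agrawal, N. Kayal and N. Saxena. PRIMES is in P. *Annals of Mathematics* 160 (2004).

[2] N. Chakravarti and A. P. M. Wagelmans. Calculation of stability radii for combinatorial optimization problems. *Operations Research Letters* 23 (1998).

[3] V. V. Chistyakov and P. M. Pardalos. Concepts of stability in discrete optimization involving generalized addition operations. arXiv:1309.4242.

[4] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM* 23 (1976).

[5] E. Fernández, J. Puerto and A. M. Rodríguez-Chía. On discrete optimization with ordering. *Annals of Operations Research* 207 (2013).

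[6] S. K. Gupta and A. P. Punnen. $k$-sum optimization problems. *Operations Research Letters* 9 (1990).

[7] G. Jäger and D. Panasenko. Algorithms for computing set tolerances: theory, computational analysis and applications. arXiv:2605.10542.

[8] G. Jäger and M. Turkensteen. Computation of lower tolerances of combinatorial bottleneck problems. *Discrete Optimization* 56 (2025), 100887.

[9] K. V. Kaymakov and D. S. Malyshev. Efficient online sensitivity analysis for the injective bottleneck path problem. arXiv:2408.09443.

[10] R. Ramaswamy and N. Chakravarti. Complexity of determining exact tolerances for min-sum and min-max combinatorial optimization problems. Working paper, Indian Institute of Management Calcutta, 1995.

[11] R. Ramaswamy, N. Chakravarti and D. Ghosh. Complexity of determining exact tolerances for min-max combinatorial optimization problems. Research report, University of Groningen, 2000.

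[12] M. Turkensteen and G. Jäger. Efficient computation of tolerances in the sensitivity analysis of combinatorial bottleneck problems. *Theoretical Computer Science* 937 (2022).

[13] S. van Hoesel and A. Wagelmans. On the complexity of postoptimality analysis of 0/1 programs. *Discrete Applied Mathematics* 91 (1999), 251–263.
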